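\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumerate}
\newcommand\tr{\mathrm{tr}}
\newcommand\id{\mathrm{id}}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}
\newcommand\diag{\operatorname{diag}}
\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\square$\medskip}

\title{Solvability of generalized Lyapunov equations by coupled monotone iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\begin{abstract}
We ask for which matrices $A,B$ the solution of
$$A^*XB+B^*XA=Q,\qquad Q>0,$$
can be enclosed by a coupled monotone iteration. We allow every mixed monotone map that reduces on the diagonal to an unpreconditioned Richardson step and has a strict pair of lower and upper starting matrices. We give a necessary and sufficient condition for such a map to exist, and another for it to exist among sums and differences of congruences. In the latter class, three congruences suffice to approach the best rate of convergence. The two conditions differ in general, but agree for commuting matrices with real eigenvalues. In either class, all positive definite pairs with condition numbers at most $\kappa_1,\kappa_2$ can be treated if and only if $(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)<2$.
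\end{abstract}
\hrule

\section{Introduction}
Let $A,B$ be complex $N\times N$ matrices and let $Q$ be positive definite. We study the generalized Lyapunov equation
\begin{equation}\label{GLE}
L(X):=A^*XB+B^*XA=Q.
\end{equation}
The form with right-hand side $-Q$ is obtained by changing the sign of $A$. We call $(A,B)$ \emph{stable} if $A$ is invertible and the eigenvalues of $BA^{-1}$ have positive real parts. In that case Eq.~(\ref{GLE}) has a unique solution $\widehat X$, and $\widehat X$ is positive definite \cite{Penzl}.

Berzig and Samet \cite{BS} wrote Eq.~(\ref{GLE}) as $X=F(X,X)$, where, with our signs,
\begin{align}
F(X,Y)=Q&+\tfrac12(I-A+B)^*X(I-A+B)+(I-B)^*X(I-B)\nonumber\\
&-\tfrac12(I-A-B)^*Y(I-A-B)-B^*YB.\label{BSF}
\end{align}
This map increases with $X$ and decreases with $Y$. Using the fixed point theorem of \cite{BL} and the trace norm technique of \cite{RR}, they found sufficient conditions for the sequences
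\begin{equation}\label{iter}
X_{n+1}=F(X_n,Y_n),\qquad Y_{n+1}=F(Y_n,X_n)
\end{equation}
to approach $\widehat X$ from below and from above; see also \cite{Berzig}. The map (\ref{BSF}) is only one of infinitely many ways to split a Richardson step $X\mapsto X+\omega(Q-L(X))$ into an increasing and a decreasing part. \emph{Which equations can be solved in this way if the step length and the splitting are both chosen as well as possible?} We keep $A$ and $B$ as given: after an inversion of $A+B$, every stable equation is solved by the monotone iteration of Smith \cite{Smith}.

For the entrywise order, the best splitting of a matrix is into its positive and negative parts, and the resulting enclosure methods are classical \cite{Collatz}. The positive semidefinite order offers no such canonical choice. For a fixed inner product, Wittstock's theorem \cite{Wittstock} relates splittings into completely positive maps to the completely bounded norm, and norms of operators such as $L$ are studied in \cite{Magajna,Timoney}. For a different generalized Lyapunov equation and an uncoupled iteration, Chen and Li \cite{CL} recently improved the standard splitting by minimizing a Frobenius norm in place of the spectral radius. We know of no earlier necessary and sufficient condition for the question above.

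In this paper we answer it for arbitrary mixed monotone maps having a strict starting pair (Theorem~\ref{T1}), and for maps made of congruences, as (\ref{BSF}) is (Theorems~\ref{T2} and \ref{T3}). If $A,B$ are both real or both Hermitian, the second answer is that
$$
\rho\Big(\overline{(I-\alpha A)}\otimes(I-\alpha A)+\overline{(I-\beta B)}\otimes(I-\beta B)\Big)<1
$$
for some real $\alpha,\beta$ of the same sign, where $\rho$ is the spectral radius. For commuting matrices with real eigenvalues, nonlinear maps reach no further (Theorem~\ref{T4}). It follows that every stable standard Lyapunov equation can be treated, whereas $A=B=\diag(6,1)$ cannot. We also obtain an explicit scheme with a sharp rate and the exact threshold on the condition numbers of positive definite coefficients. Examples are given in the last section.

\section{Notations and preliminaries}
We write $H(N)$ for the Hermitian and $P(N)$ for the positive definite $N\times N$ matrices. The relations $X\le Y$ and $X<Y$ mean that $Y-X$ is positive semidefinite and positive definite, respectively, and $[X,Y]=\{Z:X\le Z\le Y\}$. Matrices carry the spectral norm, and linear maps on $H(N)$ the induced norm. A linear map is \emph{positive} if it preserves positive semidefiniteness, and $\Phi\preceq\Psi$ means that $\Psi-\Phi$ is positive. We put
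$$\Gamma_C(X)=C^*XC,\qquad T_\omega=\id-\omega L.$$
The spectral radius of $\sum\Gamma_{C_k}$ is that of the matrix $\sum\overline{C_k}\otimes C_k$.

We need four standard facts.

\begin{lemma}[See \cite{Schneider}]\label{Lrho}
Let $\Psi$ be a positive map and $r>0$. Then $\rho(\Psi)<r$ if and only if $\Psi(M)<rM$ for some $M\in P(N)$.
\end{lemma}

\begin{lemma}[See \cite{Choi}]\label{Lchoi}
\begin{enumerate}[{\rm (i)}]
\item If vectors satisfy $yy^*\le\sum y_ky_k^*$, then $y=\sum c_ky_k$ with $\sum|c_k|^2\le1$. For real vectors the $c_k$ can be taken real.
\item If $\sum\Gamma_{C_k}=\sum\Gamma_{D_l}$, then $D_1=\sum c_kC_k$ with $\sum|c_k|^2\le1$.
\item For all scalars $c_k$, we have $\Gamma_{\sum c_kC_k}\preceq(\sum|c_k|^2)\sum\Gamma_{C_k}$.
\end{enumerate}
\end{lemma}
Here (ii) is (i) applied to the vectorized matrices, and (iii) is the Cauchy--Schwarz inequality.

\begin{lemma}[See \cite{Ando}]\label{Lmean}
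The geometric mean $X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$ of positive definite matrices is symmetric and monotone. It satisfies
$$(X\#Y)^{-1}=X^{-1}\#Y^{-1},\qquad (X\otimes X')\#(Y\otimes Y')=(X\#Y)\otimes(X'\#Y'),$$
and $K^*(X\#Y)K\le(K^*XK)\#(K^*YK)$ for every $K$ of full column rank.
\end{lemma}

\begin{lemma}[Minimax theorem, see \cite{Sion}]\label{Lmm}
Let $\Sigma$ be a compact convex subset of a finite-dimensional space. Let $f:\Sigma\times\R^k\to\R$ be continuous, affine in the first variable and convex in the second. If for each $\sigma\in\Sigma$ there is a $z$ with $f(\sigma,z)<1$, then a single $z$ has this property for all $\sigma$.
\end{lemma}

\begin{definition}
A map $F:H(N)\times H(N)\to H(N)$ is \emph{mixed monotone} if $F(X,Y)\le F(X',Y')$ whenever $X\le X'$ and $Y\ge Y'$. It is a \emph{scheme} for Eq.~(\ref{GLE}) if, in addition, there is $\omega>0$ such that $F(X,X)=\omega Q+T_\omega(X)$ for all $X$. A scheme is \emph{admissible} if there are $X_0\le Y_0$ with
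\begin{equation}\label{start}
X_0<F(X_0,Y_0),\qquad F(Y_0,X_0)<Y_0.
\end{equation}
\end{definition}
No continuity or contraction property is assumed. Condition (\ref{start}) is the one verified in \cite{BS}; it makes the intervals $[X_n,Y_n]$ nested.

\begin{definition}
A \emph{congruence scheme} is a scheme of the form
$$F(X,Y)=\omega Q+\Phi_+(X)-\Phi_-(Y),\qquad \Phi_+=\sum_i\Gamma_{V_i},\quad\Phi_-=\sum_j\Gamma_{U_j},\quad\Phi_+-\Phi_-=T_\omega,$$
with finitely many arbitrary matrices $V_i,U_j$. Its \emph{rate} is $\rho(\Psi)$, where $\Psi=\Phi_++\Phi_-$.
\end{definition}

\begin{lemma}\label{Lrate}
A congruence scheme is admissible if and only if its rate is less than $1$. This holds if and only if, for every starting pair, the two sequences (\ref{iter}) have a common limit. The limit solves Eq.~(\ref{GLE}).
\end{lemma}
\begin{proof}
We have $Y_n-X_n=\Psi^n(Y_0-X_0)$, so the convergence property implies $\rho(\Psi)<1$. So does admissibility, since (\ref{start}) gives $0\le\Psi(Y_0-X_0)<Y_0-X_0$. Conversely, let $M>0$ and $\Psi(M)<M$. For large $t$, the pair $(-tM,tM)$ satisfies (\ref{start}). Its iterates form nested intervals whose widths tend to zero, so they converge to a solution of $X=F(X,X)$. By mixed monotonicity, these intervals contain the iterates of any two starting matrices in $[-tM,tM]$.
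\end{proof}

Two observations will be used repeatedly. First, for $M>0$, the substitution
$$(A,B,X,Q)\mapsto(M^{1/2}AM^{-1/2},\,M^{1/2}BM^{-1/2},\,M^{-1/2}XM^{-1/2},\,M^{-1/2}QM^{-1/2})$$
preserves all the notions above and turns the inner product $y^*Mx$ into the standard one. We refer to this as \emph{taking $M=I$}. Second, for matrices $K_0,K_1,K_2$ and $\Omega\in H(3)$, put
\begin{equation}\label{coef}
\Psi_\Omega(X)=\sum_{j,k=0}^2\Omega_{jk}K_j^*XK_k .
\end{equation}
This is a sum of congruences when $\Omega\ge0$. Hence, if $T_\omega=\Psi_J$ and $\Omega\ge\pm J$, then $\Phi_\pm=\Psi_{(\Omega\pm J)/2}$ defines a congruence scheme with $\Psi=\Psi_\Omega$.

The last lemma produces nonlinear schemes.

\begin{lemma}\label{Lext}
Let $T$ be a linear map on $H(N)$ with $\|T\|<\theta$. There is a continuous mixed monotone map $G$ such that $G(X,X)=T(X)$ and $\|G(X,Y)\|\le\theta\max\{\|X\|,\|Y\|\}$.
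\end{lemma}
\begin{proof}
Put $\gamma=\|T\|/\theta$ and $k=2\theta/(1-\gamma)$. For $z=(X,Y)$, let $\lambda_-(z)$ and $\lambda_+(z)$ be the smallest and largest eigenvalues of $\theta(X\oplus(-Y))$, and set
$$\tau=k\,\tr(X-Y),\qquad\psi=\max\{\lambda_-,\min\{\tau,\lambda_+\}\},\qquad r=\gamma\min\{\lambda_+-\psi,\psi-\lambda_-\}.$$
Let $\pi_r(Z)=Z$ if $\|Z\|\le r$, and $\pi_r(Z)=rZ/\|Z\|$ otherwise. As in any normed space,
$$\|\pi_r(Z)-\pi_{r'}(Z')\|\le2\|Z-Z'\|+|r-r'|.$$
Define $G(z)=\psi I+\pi_r(T(X))$. Then $G$ is continuous and $\lambda_-I\le G\le\lambda_+I$, which gives the norm bound. If $X=Y$, then $\psi=0$ and $r=\|T\|\|X\|$, so $G(X,X)=T(X)$.

Let $z'=(X',Y')$ with $X\le X'$ and $Y\ge Y'$, and put $d=\tr(X'-X)+\tr(Y-Y')$. Both $\|X'-X\|$ and $\|Y'-Y\|$ are at most $d$. From $z$ to $z'$, the function $\tau$ increases by $kd$ and $\lambda_\pm$ increase by amounts in $[0,\theta d]$. Thus $\tau-\lambda_\pm$ increase by amounts in $[0,kd]$.

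If $\tau(z)\le\lambda_-(z)$, then $G(z)=\lambda_-(z)I\le G(z')$. If $\tau(z')\ge\lambda_+(z')$, then $G(z)\le\lambda_+(z')I=G(z')$. In the remaining case $\lambda_-<\tau<\lambda_+$ at both points. Then $\psi$ increases by $kd$ and $r$ changes by at most $\gamma kd$, so
$$G(z')-G(z)\ge(kd-2\theta d-\gamma kd)I=0.$$
\end{proof}

\section{Main results}
We begin with arbitrary schemes.

\begin{theorem}\label{T1}
The following are equivalent.
\begin{enumerate}[{\rm (a)}]
\item Eq.~(\ref{GLE}) has an admissible scheme.
\item There is an inner product on $\C^N$ such that, for every unit vector $x$, the decompositions $Ax=ax+u$ and $Bx=bx+v$ with $u,v\perp x$ satisfy
\begin{equation}\label{pure}
\re(\bar ab)>\sqrt{\|u\|^2\|v\|^2-(\im\langle u,v\rangle)^2}.
\end{equation}
\item The pair $(A,B)$ is stable, and there is a continuous admissible scheme for which both sequences (\ref{iter}) converge geometrically to $\widehat X\in P(N)$ from every starting pair.
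\end{enumerate}
In particular, these properties do not depend on $Q$.
\end{theorem}
\begin{proof}
Consider first the standard inner product. If $Z\in[-I,I]$ and $Zx=x$, then
$$x^*L(Z)x=2\re(\bar ab)+\tr\big(Z(uv^*+vu^*)\big),$$
and the restriction of $Z$ to $x^\perp$ is an arbitrary Hermitian contraction. Let $\delta$ be the right side of (\ref{pure}). Apart from zeros, the eigenvalues of $uv^*+vu^*$ are $\re(u^*v)\pm\delta$, and $\delta\ge|\re(u^*v)|$. Its trace norm is therefore $2\delta$. Hence (\ref{pure}) is equivalent to
\begin{equation}\label{accr}
x^*L(Z)x>0\quad\mbox{for all }Z\in[-I,I]\mbox{ with }Zx=x.
\end{equation}

(a)$\Rightarrow$(b). For $X\in[X_0,Y_0]$, we have
$$X_0<F(X_0,Y_0)\le F(X,X)\le F(Y_0,X_0)<Y_0.$$
So $M=Y_0-X_0>0$, and we take $M=I$. If $Z\in[-I,I]$, then $Z_\pm=(X_0+Y_0\pm Z)/2$ belong to $[X_0,Y_0]$, and
$$Z-\omega L(Z)=F(Z_+,Z_+)-F(Z_-,Z_-)<I.$$
This implies (\ref{accr}).

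(b)$\Rightarrow$(c). We may assume that the inner product is the standard one. From (\ref{accr}) we get $L(I)>0$. Thus $A$ is invertible and $BA^{-1}$ has a positive definite Hermitian part, so the pair is stable.

Next, $\|T_\omega\|<1$ for some $\omega>0$, by an argument familiar from the theory of dissipative operators \cite{LP}. Otherwise there are $\omega_n\downarrow0$, $Z_n\in[-I,I]$ and unit vectors $x_n$ with
$$x_n^*Z_nx_n-\omega_nx_n^*L(Z_n)x_n\ge1.$$
Then $x_n^*L(Z_n)x_n\le0$ and $x_n^*Z_nx_n\to1$. A limit point $(Z,x)$ contradicts (\ref{accr}).

Choose $\|T_\omega\|<\theta<1$, let $G$ be given by Lemma~\ref{Lext}, and put
$$F(X,Y)=\widehat X+G(X-\widehat X,Y-\widehat X).$$
This is a scheme, and $(\widehat X-I,\widehat X+I)$ satisfies (\ref{start}). Each step multiplies $\max\{\|X_n-\widehat X\|,\|Y_n-\widehat X\|\}$ by at most $\theta$.

The implication (c)$\Rightarrow$(a) is trivial.
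\end{proof}

The map just constructed involves $\widehat X$. It shows that (\ref{pure}) is the only obstruction, but it is not an algorithm. We now turn to congruence schemes, which are explicit. For $\alpha,\beta\in\C$, put
$$S=\alpha A+\beta B,\qquad R=\bar\alpha A-\bar\beta B,\qquad\mbox{so that}\qquad\Gamma_S-\Gamma_R=2\re(\bar\alpha\beta)L.$$

\begin{theorem}\label{T2}
For $0<s<1$ and $\re(\bar\alpha\beta)>0$, let $\omega=2(1-s^2)\re(\bar\alpha\beta)$ and
\begin{equation}\label{three}
F(X,Y)=\omega Q+V^*XV+W^*XW-U^*YU,
\end{equation}
where
$$U=\sqrt{\frac{1-s}{2s}}\,\big(I-(1+s)S\big),\quad V=\sqrt{\frac{1+s}{2s}}\,\big(I-(1-s)S\big),\quad W=\sqrt{1-s^2}\,R.$$
Then,
\begin{enumerate}[{\rm (i)}]
\item $F$ is a congruence scheme of rate $s+(1-s^2)\,\rho(s^{-1}\Gamma_{I-S}+\Gamma_R)$.
\item If some congruence scheme has rate less than $r\le1$, then so does a scheme (\ref{three}).
\item If $A,B$ are both real or both Hermitian, then $\alpha,\beta$ in {\rm (ii)} can be taken real.
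\end{enumerate}
\end{theorem}
\begin{proof}
(i) Expanding, we find $\Gamma_V-\Gamma_U=\id-(1-s^2)\Gamma_S$. Hence $\Gamma_V+\Gamma_W-\Gamma_U=T_\omega$. Similarly,
\begin{equation}\label{Psi3}
\Psi=\Gamma_U+\Gamma_V+\Gamma_W=s\,\id+(1-s^2)(s^{-1}\Gamma_{I-S}+\Gamma_R).
\end{equation}
The formula for the rate follows from Lemma~\ref{Lrho}.

(ii) Let $\omega,\Phi_\pm,\Psi$ belong to the given scheme, and choose $M>0$ with $\Psi(M)<rM$. Put $S_0=\sqrt{\omega/2}\,(A+B)$ and $R_0=\sqrt{\omega/2}\,(A-B)$. The equality $\Phi_+-\Phi_-=T_\omega$ reads
\begin{equation}\label{kraus}
\Gamma_I+\Gamma_{R_0}+\Phi_-=\Gamma_{S_0}+\Phi_+.
\end{equation}
By Lemma~\ref{Lchoi}(ii),
$$S_0=c_0I+c_1R_0+\sum_jd_jU_j,\qquad|c|^2+\sum_j|d_j|^2\le1,$$
where $c=(c_0,c_1)$. For any $e=(e_0,e_1)$ in the open unit ball of $\C^2$, define
$$\Theta_e=T_\omega+\frac{2}{1-|e|^2}\,\Gamma_{S_0-e_0I-e_1R_0}.$$
If $|c|<1$, Lemma~\ref{Lchoi}(iii) gives $\Theta_c\preceq T_\omega+2\Phi_-=\Psi$. If $|c|=1$, then all $d_j$ vanish, and
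$$\Theta_{tc}=T_\omega+2\,\frac{1-t}{1+t}\,\Gamma_{S_0}\longrightarrow T_\omega\preceq\Psi\qquad\mbox{as }t\uparrow1.$$
In both cases there is an $e$ with $\Theta_e(M)<rM$. After a small perturbation, $e_0\ne0$.

Define $s\in(0,1)$ and a number $\zeta$ of modulus one, and then $\alpha,\beta$, by
$$\frac{e_0}{\sqrt{1-|e_1|^2}}=\zeta\sqrt{\frac{1-s}{1+s}},\qquad(\alpha,\beta)=\bar\zeta\sqrt{\frac{\omega}{2(1-s^2)(1-|e_1|^2)}}\;(1-e_1,\,1+e_1).$$
Then $2(1-s^2)\re(\bar\alpha\beta)=\omega$ and
$$1-|e|^2=(1-|e_1|^2)\frac{2s}{1+s},\qquad S_0-e_1R_0=\zeta\sqrt{(1-s^2)(1-|e_1|^2)}\;S.$$
It follows that $S_0-e_0I-e_1R_0=-\zeta\sqrt{1-|e|^2}\,U$. So $\Theta_e=T_\omega+2\Gamma_U$ is the map (\ref{Psi3}), and its spectral radius is less than $r$.

(iii) We use (\ref{coef}) with $(K_0,K_1,K_2)=(I,A,B)$. If $K$ is the block column with these entries, then $\Psi_\Omega(X)=K^*(\Omega\otimes X)K$. We have $T_\omega=\Psi_J$ for the real invertible matrix $J=1\oplus\left(\begin{smallmatrix}0&-\omega\\-\omega&0\end{smallmatrix}\right)$. The coefficients of $U,V,W$ in (ii) give an $\Omega\ge\pm J$ with $\rho(\Psi_\Omega)<r$. Adding a small multiple of the identity, we may assume $\Omega>0$.

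For real $A,B$, we have $\Psi_{\overline\Omega}(\overline X)=\overline{\Psi_\Omega(X)}$. For Hermitian $A,B$, the map $\Psi_{\overline\Omega}$ is the adjoint of $\Psi_\Omega$ for the trace inner product. In both cases the two maps have the same spectral radius. So there are $r'<r$ and $M,M'>0$ with $\Psi_\Omega(M)\le r'M$ and $\Psi_{\overline\Omega}(M')\le r'M'$. The matrix $\Omega_1=\Omega\#\overline\Omega$ is real, and Lemma~\ref{Lmean} gives
$$\Psi_{\Omega_1}(M\#M')\le\Psi_\Omega(M)\#\Psi_{\overline\Omega}(M')\le r'(M\#M').$$
For $\Omega>0$, the condition $\Omega\ge\pm J$ is equivalent to $J\Omega^{-1}J\le\Omega$. By Lemma~\ref{Lmean} again,
$$J\Omega_1^{-1}J\le(J\Omega^{-1}J)\#(J\overline\Omega^{\,-1}J)\le\Omega_1.$$
Thus $\Omega_1$ defines a congruence scheme of rate less than $r$. Its matrices $U_j,V_i$ can be taken to be real combinations of $I,A,B$, and (\ref{kraus}) holds as an identity between real $3\times3$ coefficient matrices. Repeat the proof of (ii), using Lemma~\ref{Lchoi}(i) in $\R^3$. Then $c$ and $e$ can be taken real, and so $\alpha,\beta$ are real.
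\end{proof}

\begin{theorem}\label{T3}
The following are equivalent.
\begin{enumerate}[{\rm (a)}]
\item Eq.~(\ref{GLE}) has an admissible congruence scheme.
\item $\rho(\Gamma_{I-S}+\Gamma_R)<\frac12$ for some $\alpha,\beta\in\C$ with $\re(\bar\alpha\beta)>0$.
\item For every $m$, the equation with coefficients $A\otimes I_m$, $B\otimes I_m$ has an admissible scheme.
\end{enumerate}
These properties hold if
\begin{equation}\label{real}
\rho(\Gamma_{I-\alpha A}+\Gamma_{I-\beta B})<1\quad\mbox{for some }\alpha,\beta\in\R\mbox{ with }\alpha\beta>0.
\end{equation}
If $A,B$ are both real or both Hermitian, they are equivalent to (\ref{real}).
\end{theorem}
\begin{proof}
(a)$\Leftrightarrow$(b). With $S'=\frac{1+s}2S$ and $R'=\frac{1+s}2R$, formula (\ref{Psi3}) becomes
$$\Psi-\id=\frac{4(1-s)}{1+s}\Big(\Gamma_{I-S'}+\Gamma_{R'}-\tfrac12\id+\frac{1-s}{s}\,\Gamma_{S'-I/2}\Big).$$
If (a) holds, Theorem~\ref{T2} gives a scheme (\ref{three}) and an $M>0$ with $\Psi(M)<M$. Dropping the last term, we obtain (b) for the pair $S',R'$. Conversely, if $(\Gamma_{I-S'}+\Gamma_{R'})(M)<M/2$, we keep $S',R'$ fixed and take $s$ close to $1$. Then $\Psi(M)<M$.

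The assertions about (\ref{real}) follow from this argument, Theorem~\ref{T2}(iii), and the identity
\begin{equation}\label{par}
2(\Gamma_{I-S}+\Gamma_R)=\Gamma_{I-A'}+\Gamma_{I-B'},
\end{equation}
where $A'=S+R=2(\re\alpha)A+2i(\im\beta)B$ and $B'=S-R=2i(\im\alpha)A+2(\re\beta)B$.

(a)$\Rightarrow$(c). Tensor the matrices $U_j,V_i$ with $I_m$. The rate does not change.

(c)$\Rightarrow$(b). Let $m=N^4+1$, and give $\C^N\otimes\C^m$ an inner product satisfying (\ref{pure}). We first find two orthogonal copies of $\C^N$ carrying the same inner product, by a device from \cite{KLV}. Choose successively nonzero vectors $w_1,\dots,w_{N^2+1}\in\C^m$ so that the spaces $\C^N\otimes w_j$ are mutually orthogonal. This is possible because each earlier vector imposes $N^2$ linear conditions.

Write $\|y\otimes w_j\|^2=y^*M_jy$ with $M_j>0$. Since $\dim H(N)=N^2$, there are disjoint nonempty index sets $\Lambda_1,\Lambda_2$ and numbers $t_j>0$ such that
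$$\sum_{j\in\Lambda_1}t_jM_j=\sum_{j\in\Lambda_2}t_jM_j=:M.$$
Put $f_\nu=\sum_{j\in\Lambda_\nu}\sqrt{t_j}\,w_j$. The map $(x_1,x_2)\mapsto x_1\otimes f_1+x_2\otimes f_2$ is an isometry for the inner product given by $M\oplus M$, and it intertwines $A\oplus A,B\oplus B$ with $A\otimes I_m,B\otimes I_m$. Taking $M=I$, we conclude that $(A\oplus A,B\oplus B)$ satisfies (\ref{pure}) for the standard inner product. In particular, $L(I)>0$.

Let $D(\alpha,\beta)$ be the value of the map (\ref{par}) at $I$. We claim that
\begin{equation}\label{claim}
\min_{\alpha,\beta\in\C}\tr\big(\sigma D(\alpha,\beta)\big)<1\qquad\mbox{whenever }\sigma\ge0,\ \tr\,\sigma=1.
\end{equation}
The function being minimized depends on $\sigma$ only through its traces against the eight Hermitian matrices
$$I,\quad A+A^*,\quad i(A-A^*),\quad B+B^*,\quad i(B-B^*),\quad A^*A,\quad B^*B,\quad i(A^*B-B^*A).$$
We use the rank reduction of semidefinite programming \cite{Pataki}. If $\sigma$ has rank at least $3$, the Hermitian matrices supported on its range form a space of dimension at least $9$. We can then move $\sigma$ in this space, keeping the eight traces fixed, until its rank drops. So we may assume $\sigma=x_1x_1^*+x_2x_2^*$.

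Let $x=(x_1,x_2)$, let matrices act on both components, and let $a,b,u,v$ be as in Theorem~\ref{T1}. Then
$$\tr(\sigma D)=\|x-A'x\|^2+\|ix-iB'x\|^2.$$
The vectors $A'x$ and $iB'x$ range independently over the real span of $Ax$ and $iBx$. For the real inner product $\re\langle\cdot,\cdot\rangle$, the Gram matrix of $Ax,iBx$ is $G=E^TE+G_0$, where
$$E=\begin{pmatrix}\re a&-\im b\\ \im a&\re b\end{pmatrix}$$
and $G_0$ is the Gram matrix of $u,iv$. Inequality (\ref{pure}) says that $\det E>\sqrt{\det G_0}$. By least squares, the minimum in (\ref{claim}) is $2-\tr\,C$ with $C=EG^{-1}E^T$. Since $C$ is a $2\times2$ matrix,
$$2-\tr\,C=1-\det C+\det(I-C)=1-\frac{(\det E)^2-\det G_0}{\det G}<1.$$
This proves (\ref{claim}).

By Lemma~\ref{Lmm}, there are $\alpha,\beta$ with $D(\alpha,\beta)<I$. Hence $\rho(\Gamma_{I-S}+\Gamma_R)<\frac12$. Finally,
$$2\re(\bar\alpha\beta)L(I)=S^*S-R^*R=\tfrac12(I-D)+2(S-\tfrac12I)^*(S-\tfrac12I)>0,$$
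and so $\re(\bar\alpha\beta)>0$.
\end{proof}

The conditions of Theorems~\ref{T1} and \ref{T3} are different (Example~\ref{E2}). For commuting matrices with real eigenvalues they coincide, and say that the joint eigenvalues lie inside an axis-parallel ellipse, tangent to both axes, in the first or third quadrant.

\begin{theorem}\label{T4}
Suppose that $AB=BA$ and that $A,B$ have real eigenvalues. Let $(a_j,b_j)$ be their distinct joint eigenvalues. The following are equivalent.
\begin{enumerate}[{\rm (a)}]
\item Eq.~(\ref{GLE}) has an admissible scheme.
\item Eq.~(\ref{GLE}) has an admissible congruence scheme.
\item There are real $\alpha,\beta$ with $\alpha\beta>0$ and $(1-\alpha a_j)^2+(1-\beta b_j)^2<1$ for all $j$.
\end{enumerate}
\end{theorem}
\begin{proof}
(c)$\Rightarrow$(b). By simultaneous triangularization, the eigenvalues of $\Gamma_{I-\alpha A}+\Gamma_{I-\beta B}$ are
$$(1-\alpha a_j)(1-\alpha a_k)+(1-\beta b_j)(1-\beta b_k).$$
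The Cauchy--Schwarz inequality now gives (\ref{real}). The implication (b)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(c). Take an inner product satisfying (\ref{pure}), and common eigenvectors $e_j$ for the pairs $(a_j,b_j)$. These are linearly independent, but need not be orthogonal. To deal with this, we use the extremal problem that underlies diagonal scaling of positive definite matrices \cite{MO,Pereira}.

Fix a probability vector $(p_j)$, and omit the indices with $p_j=0$. Let $x$ maximize $\prod|\xi_j|^{2p_j}$ among the unit vectors $\sum\xi_je_j$. Rescale the $e_j$ so that $x=\sum e_j$. By homogeneity,
$$\Big\|\sum\xi_je_j\Big\|^2\ge\prod|\xi_j|^{2p_j}\qquad\mbox{for all }\xi.$$
Let $h_j\in\C$ satisfy $\sum p_jh_j=0$, and put $y=\sum h_je_j$. Taking $\xi_j=1+\zeta h_j$ with small complex $\zeta$, we get
$$\|x+\zeta y\|^2\ge1-\re\Big(\zeta^2\sum p_jh_j^2\Big)+O(|\zeta|^3).$$
The terms of first and second order give
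\begin{equation}\label{second}
y\perp x,\qquad\|y\|^2\ge\Big|\sum p_jh_j^2\Big|.
\end{equation}

Let $a,b$ be the means, and $\sigma_a,\sigma_b$ the standard deviations, of $(a_j)$ and $(b_j)$ with weights $p_j$. By (\ref{second}), the vectors $u=\sum(a_j-a)e_j$ and $v=\sum(b_j-b)e_j$ are orthogonal to $x$. Thus $Ax=ax+u$ and $Bx=bx+v$ are the decompositions in (\ref{pure}). For real $\lambda,\mu$, the choice $h_j=\lambda(a_j-a)+i\mu(b_j-b)$ in (\ref{second}) yields
$$\|\lambda u+i\mu v\|^2\ge|\lambda^2\sigma_a^2-\mu^2\sigma_b^2|.$$
So the real Gram matrix $G_0$ of $u,iv$ satisfies $G_0\ge\pm\Delta$, where $\Delta=\diag(\sigma_a^2,-\sigma_b^2)$. This implies $\det G_0\ge|\det\Delta|$: for $G_0>0$ the matrix $G_0^{-1/2}\Delta G_0^{-1/2}$ is a contraction, and the general case follows by continuity. Now (\ref{pure}) gives $ab>\sigma_a\sigma_b$. Consequently,
$$\min_{\alpha,\beta\in\R}\sum_jp_j\big((1-\alpha a_j)^2+(1-\beta b_j)^2\big)=\frac{\sigma_a^2}{a^2+\sigma_a^2}+\frac{\sigma_b^2}{b^2+\sigma_b^2}<1.$$
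As $(p_j)$ was arbitrary, Lemma~\ref{Lmm} gives $\alpha,\beta$ with $(1-\alpha a_j)^2+(1-\beta b_j)^2<1$ for all $j$. Then $\alpha a_j>0$ and $\beta b_j>0$. Inequality (\ref{pure}) at a common eigenvector gives $a_jb_j>0$, so $\alpha\beta>0$.
\end{proof}

We now draw some consequences.

\begin{corollary}
If $A=I$, then Eq.~(\ref{GLE}) has an admissible congruence scheme if and only if all eigenvalues of $B$ have positive real parts.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{T1}. For sufficiency, take $\alpha=1$ and a small $\beta>0$ in (\ref{real}). The spectral radius there is $\rho(I-\beta B)^2<1$.
\end{proof}

\begin{corollary}\label{C2}
Suppose that $\|I-A\|\le\sin\phi_1$ and $\|I-B\|\le\sin\phi_2$, where $\phi_1,\phi_2>0$ and $\phi_1+\phi_2<\pi/2$. Then,
\begin{enumerate}[{\rm (i)}]
\item There is a congruence scheme of rate at most $\sin(\phi_1+\phi_2)$, for which
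$$\|Y_n-X_n\|\le\sin^n(\phi_1+\phi_2)\,\|Y_0-X_0\|.$$
\item For some pair satisfying the hypotheses, no congruence scheme has rate less than $\sin(\phi_1+\phi_2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Put $p=\cos\phi_2/\sin\phi_1$ and $q=\cos\phi_1/\sin\phi_2$. Then $pq>1$, and we set $\omega=(pq-1)/(2pq)$. We use (\ref{coef}) with $(K_0,K_1,K_2)=(I,I-A,I-B)$ and
$$J=\begin{pmatrix}1-2\omega&\omega&\omega\\ \omega&0&-\omega\\ \omega&-\omega&0\end{pmatrix},\qquad\Omega=\diag\Big(\frac{p+q}{2pq},\,\omega p,\,\omega q\Big).$$
Then $T_\omega=\Psi_J$. The lower right $2\times2$ block of $\Omega\pm J$ is positive definite, and its Schur complement is
$$\frac{p+q\pm2}{2pq}-\omega\,\frac{p+q\pm2}{pq-1}=0.$$
So $\Omega\ge\pm J$, and we obtain a congruence scheme with $\Psi=\Psi_\Omega$. Since $\Psi$ is positive,
\begin{align*}
\|\Psi\|=\|\Psi(I)\|&\le\frac{p+q}{2pq}+\omega p\sin^2\phi_1+\omega q\sin^2\phi_2\\
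&=\sin(\phi_1+\phi_2)\,\frac{\cos(\phi_1-\phi_2)+\cos(\phi_1+\phi_2)}{2\cos\phi_1\cos\phi_2}=\sin(\phi_1+\phi_2).
\end{align*}

(ii) Take $A=\cos\phi_1\diag(e^{i\phi_1},e^{-i\phi_1})$ and $B=\cos\phi_2\diag(e^{i\phi_2},e^{-i\phi_2})$. Then $L$ has an eigenvalue of argument $\phi_1+\phi_2$, so $\rho(T_\omega)\ge\sin(\phi_1+\phi_2)$ for every $\omega>0$. Moreover, $\rho(T_\omega)\le\rho(\Psi)$ for every congruence scheme, because $\Psi(M)\le rM$ implies that $T_\omega$ maps $[-M,M]$ into $[-rM,rM]$.
\end{proof}

\begin{corollary}\label{C3}
Let $\kappa_1,\kappa_2\ge1$.
\begin{enumerate}[{\rm (i)}]
\item If $(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)<2$, then Eq.~(\ref{GLE}) has an admissible congruence scheme for all $N$ and all $A,B\in P(N)$ with spectral condition numbers at most $\kappa_1,\kappa_2$.
\item Otherwise there are diagonal $A,B\in P(4)$, with condition numbers $\kappa_1,\kappa_2$, for which it has no admissible scheme of any kind.
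\end{enumerate}
\end{corollary}
\begin{proof}
Define $\phi_j\in[0,\pi/2)$ by $\sin\phi_j=(\kappa_j-1)/(\kappa_j+1)$. Then $\phi_1+\phi_2<\pi/2$ if and only if $(\kappa_1-1)(\kappa_2-1)<4\sqrt{\kappa_1\kappa_2}$. This is the inequality in (i), since
$$(x^2-1)(y^2-1)-4xy=\big((x-1)(y-1)-2\big)\big((x+1)(y+1)-2\big).$$

(i) Increasing the $\kappa_j$ slightly, we may assume $\phi_j>0$. Divide each of $A,B$ by the mean of its two extreme eigenvalues, rescale $Q$ accordingly, and apply Corollary~\ref{C2}.

(ii) Take $A=\diag(1,1,\kappa_1,\kappa_1)$ and $B=\diag(1,\kappa_2,1,\kappa_2)$. For all real $\alpha,\beta$,
$$\max_j\big((1-\alpha a_j)^2+(1-\beta b_j)^2\big)\ge\sin^2\phi_1+\sin^2\phi_2\ge1,$$
and Theorem~\ref{T4} applies.
\end{proof}

The inequality in Corollary~\ref{C3} is Strang's condition \cite{Strang} for $AB+BA$ to be positive definite for all such pairs, and the $\phi_j$ are the operator angles of Gustafson \cite{Gustafson}. Part (ii) is a different phenomenon: its matrices commute, so $AB+BA>0$.

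\section{Numerical examples}
All numbers below are obtained from closed formulas.

\begin{example}\rm
For the scheme (\ref{BSF}),
$$\Psi=\Gamma_{I-A}+2\Gamma_B+\Gamma_{I-B}=\tfrac23\,\id+\Gamma_{I-A}+3\,\Gamma_{B-I/3},$$
so its rate is never less than $2/3$. In the two examples of \cite{BS}, the matrices $A,B$ (with our signs) are positive definite and commute. The rate of (\ref{BSF}) is then the largest value of $(1-a_j)^2+2b_j^2+(1-b_j)^2$. After the scaling used in Corollary~\ref{C3}, the scheme of Corollary~\ref{C2} has rate at most $\sin\phi_1+\sin\phi_2$. This gives the following comparison.
\begin{center}
\begin{tabular}{cccc}
$N$&joint eigenvalues&rate of (\ref{BSF})&rate in Corollary~\ref{C2}\\ \hline
$3$&$(0.948,0.536),\ (0.951,0.542)$&$0.799693$&$<0.0072$\\
$5$&$(0.946,0.36),\ (0.951,0.46)$&$0.717201$&$<0.125$
\end{tabular}
\end{center}
\end{example}

\begin{example}\label{E2}\rm
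For real $c$, consider the stable pair
$$A=\begin{pmatrix}24&c\\0&4\end{pmatrix},\qquad B=\begin{pmatrix}24&-c\\0&4\end{pmatrix}.$$
The map in (\ref{real}) has the eigenvalues $(1-24\alpha)^2+(1-24\beta)^2$ and $(1-4\alpha)^2+(1-4\beta)^2$. Since
$$\tfrac17(1-24t)^2+\tfrac67(1-4t)^2\ge\tfrac{25}{49}\qquad\mbox{for all real }t,$$
one of them is at least $50/49$. By Theorem~\ref{T3}, there is no admissible congruence scheme, whatever the value of $c$.

For $c=0$, Theorem~\ref{T4} shows that there is no admissible scheme at all. The uncoupled Richardson iteration nevertheless converges for small $\omega$, since the eigenvalues of $L$ are positive.

For $c=3$, an admissible scheme exists. To see this, we check (\ref{accr}). In dimension two, every $Z$ occurring there is a convex combination of $I$ and $2xx^*-I$. We have $\frac12L(I)=\diag(576,7)>0$. With $p=|x_1|^2$ and $q=|x_2|^2$,
\begin{align*}
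\tfrac12\,x^*L(2xx^*-I)x&=2(24p+4q)^2-18pq-(576p+7q)(p+q)\\
&=(24p-5q)^2+23pq>0.
\end{align*}
So Theorem~\ref{T1} applies, and its condition is strictly weaker than that of Theorem~\ref{T3}.
\end{example}

\end{document}
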